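\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem,booktabs,natbib}
\usepackage[colorlinks,allcolors=black]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Aate}{A^{\mathrm{ATE}}}
\newcommand{\Aall}{A^{\mathrm{all}}}
\DeclareMathOperator{\med}{med}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Which Causal Assumptions Tolerate a Few Violators?\\
A Trichotomy for Unit-Level Restrictions\\ in Multi-Arm Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Natural sensitivity analysis asks how sharp causal bounds widen when a
proportion $\theta$ of units violates an assumption. This paper determines
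which unit-level assumptions keep that widening under control as designs grow.
The setting is a randomized experiment with many arms, some possibly not
fielded, a finite outcome set, and data compatible with restrictions drawn from
an arbitrary finite catalog. In the worst case over designs of size $N$, every
catalog behaves in one of three ways: a) if it is of exclusion type, the bounds
on the mean of any $[0,1]$-valued function of the potential outcomes move by at
most $\theta$; b) if it is not, but amounts to monotonicity once the outcomes in
each arm are suitably ordered, bounds on average treatment effects move by
$O(\theta)$, while bounds on cross-world estimands can move at a rate of order
$N$ and no faster; c) for every other catalog, there are designs and data in
which an effect on the probability of an outcome is at most $-1/5$ under the
assumptions, yet can be $+1/5$ when a proportion $2^{-\Omega(N)}$ of units
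violates them. The type of a catalog is decidable. The line between b) and c)
also separates logarithmic from exponential sample sizes per arm for estimating
sharp bounds on average effects, and polynomial-time from NP-hard computation.
Monotone response and bounded effects lie on the stable side. No interaction,
complementarity and, with three equally spaced outcome values, diminishing
returns do not.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Experiments answer many questions only with the help of assumptions about how
individual units respond. Consider a voter mobilization study that varies the
content, number and timing of messages. Only some combinations can be fielded,
and each voter receives one of them. To learn about a combination that was not
fielded, or about the share of voters whom one combination mobilizes and another
does not, the researcher must connect the arms. She may assume that the day of
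delivery is irrelevant, that an extra message demobilizes nobody, or that two
messages do not interact. None of these statements is likely to be true of every
voter. They are used in the hope that an assumption that holds for 99\% of
voters gives an answer that is right to within a few percentage points.

The natural sensitivity analysis of \citet{duarte2026} makes it possible to
check this hope in a given problem. It allows a proportion $\theta$ of units to
violate the assumptions, and computes sharp bounds as a function of $\theta$ by
optimizing over principal strata. The robustness value is the proportion at
which the sign of the effect is lost. The method accepts any unit-level
restriction on discrete variables, but it does not say what to expect from a
given kind of restriction. Computation alone cannot settle the matter, since the
number of strata is exponential in the number of arms.

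This paper gives a complete worst-case answer for randomized multi-arm
experiments with a finite outcome set. I fix a finite \emph{catalog} of
unit-level restrictions, and let a \emph{design} apply them to any arms it
chooses. The \emph{amplification} of the catalog is the largest possible ratio
between the movement of a sharp bound and the proportion of violators, over
designs of size $N$ and data compatible with the assumptions. The main result,
Theorem~\ref{thm:main}, shows that amplification has only the three regimes in
Table~\ref{tab:main}.

\begin{table}[ht]
\centering
\caption{\textbf{Worst-case amplification in designs of size $N$.} Constants
depend on the catalog and the outcome set.}
\label{tab:main}
\begin{tabular}{llll}
\toprule
Catalog & Example & Average effects & All linear estimands\\
\midrule
Exclusion type & $Y(z)=Y(z')$ & $O(1)$ & at most $1$\\
Other monotone type & $Y(z)\le Y(z')$ & $O(1)$ & $\Theta(N)$\\
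Every other catalog & no interaction & $2^{\Omega(N)}$ & $2^{\Omega(N)}$\\
\bottomrule
\end{tabular}
\end{table}

For average effects, then, there is one way for a catalog to be safe in every
design. Each model that it generates must be a monotonicity model for some
ordering of the outcomes in each arm. In that case, an effect bounded away from
zero by $\Delta$ has a robustness value of at least a fixed multiple of
$\Delta$, however many arms there are. If even one model generated by the
catalog fails this condition, the catalog also generates designs in which a
large effect has an exponentially small robustness value.

The reason can be seen in a simple example. Suppose that $W\le W'$ and that both
are uniform on $\{0,\dots,2^n-1\}$. Then $W=W'$. If a proportion $2^{-n}$ of
units may violate the inequality, we can instead have $W'=W+1$ modulo $2^n$, so
that the parity changes for everyone. This example uses exponentially many
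outcome values. I show that every catalog that is not of monotone type can
reproduce it digit by digit, with $O(n)$ arms and its own fixed outcome set.

Section~\ref{sec:theory} states the classification and shows that the same
dividing line governs the computation and estimation of sharp bounds on average
effects. Section~\ref{sec:standard} classifies common assumptions. It also
explains the scope of the negative results, which assert that bad designs exist
and do not say that every design is bad. All proofs are in the appendices.

\section{Related Literature}
\label{sec:related}

The first related strand measures a departure from an assumption by the
proportion of units affected. It includes \citet{rosenbaum1987} and
\citet{bonvini2022} on confounding, \citet{horowitz1995} on corrupted data, and
\citet{richardson2010} on defiers. \citet{hashimoto2026} bound joint
probabilities of potential outcomes when monotonicity holds with a specified
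probability. The sensitivity model used here is the individual-level relaxation
of \citet{duarte2026}, which builds on \citet{duarte2024}. Its robustness value
is a breakdown point in the sense of \citet{masten2020}. These papers derive or
compute bounds for a given model. My question is how the bounds behave across
all the models that a kind of assumption can generate.

A second strand studies general support restrictions on potential outcomes.
\citet{koch2026} characterize when they yield point identification.
\citet{kaido2025} derive testable implications from a graph of mutually
compatible responses, and prove sharpness when that graph is perfect and
determines the admissible strata. Appendix~\ref{app:structure} uses the
complement of their graph. Exponential phenomena have been found in particular
causal problems: \citet{schulman2016} construct badly conditioned identification
formulas, and \citet{boushehrian2026} show that sharp instrumental variable
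bounds need exponentially many terms. For any one linear program, some finite
amplification constant exists by \citet{hoffman1952}. I know of no earlier
classification of assumptions by the growth of that constant.

The closest mathematical work is on constraint satisfaction.
\citet{takhanov2010} classified the complexity of minimizing an additive cost
subject to constraints from a fixed language, and \citet{kolmogorov2013}
extended the result. Two ideas in Appendix~\ref{app:structure} come from that
literature: reordering the values of each variable to obtain a lattice
\citep{cohen2008}, and obstructing such an ordering by a pair of values that is
forced into both orders \citep{takhanov2010,hell2012}. Additive-cost
minimization is closely tied to optimization over couplings
\citep{altschuler2021}, so the computational result below should be read as a
counterpart of those theorems. They concern running time and do not bound the
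effect of violators. I give a direct proof of the structural statement needed
here, because the obstruction has to be enforced through observed marginals and
read from an arm that is not observed. The description of sublattices in
Appendix~\ref{app:monotone} is classical \citep{topkis1976}. The shift example
in the introduction is a discrete form of a standard example in optimal
transport \citep[see][]{beiglbock2012}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

Let $D$ be a finite set of $d\ge2$ outcome values. An outcome may be a vector,
such as treatment uptake together with turnout. A \emph{catalog} $\Gamma$ is a
finite set of relations on $D$, that is, subsets $R\subseteq D^r$, where $r$ may
vary with $R$. For example, monotone response is the relation
$\{(a,b):a\le b\}$.

\begin{definition}[Design]
A design over $\Gamma$ consists of a finite set $Z$ of arms, a subset
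$O\subseteq Z$ of observed arms, and a finite set of clauses
\[
(Y(z_1),\dots,Y(z_r))\in R,\qquad R\in\Gamma,\quad z_1,\dots,z_r\in Z,
\]
where $Y(z)$ is the potential outcome in arm $z$. The arms in a clause need not
be distinct. The \emph{size} of the design is its number of arms plus its number
of clauses.
\end{definition}

A principal stratum is a vector $y\in D^Z$. It is \emph{admissible} if it
satisfies every clause. I write $S$ for the set of admissible strata, $D_z$ for
its projection on arm $z$, and $S_{zz'}$ for its projection on arms $z,z'$.
Random assignment identifies the distribution $p_z$ of $Y(z)$ for each $z\in O$.
The \emph{data} are $p=(p_z)_{z\in O}$.

\subsection{The sensitivity problem}

For $\theta\in[0,1]$, let
\[
\M(\theta)=\{P\text{ on }D^Z:\ Y(z)\sim p_z\text{ for all }z\in O,\quad
P(S)\ge1-\theta\}.
\]
The data are \emph{compatible} if $\M(0)$ is nonempty. A linear estimand has the
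form $\E_P[h(Y)]$ with $h:D^Z\to\mathbb R$. Its sharp bounds $L(\theta)$ and
$U(\theta)$ are its minimum and maximum over $\M(\theta)$. The robustness value
$\theta^\star$ is the infimum of the $\theta$ for which
$0\in[L(\theta),U(\theta)]$, and equals one if there is no such $\theta$.

An \emph{average treatment effect} (ATE) is an estimand
\[
\E[f(Y(t))-f(Y(s))],\qquad f:D\to[0,1],\quad s\ne t,
\]
where either arm may be unobserved. For a binary outcome, the identity function
gives the usual ATE. Other linear estimands, such as $P(Y(t)\ne Y(s))$, are
cross-world: they depend on the joint law of several potential outcomes.

\section{Theory of Amplification}
\label{sec:theory}

\subsection{Amplification and types of catalogs}

\begin{definition}[Amplification]
Let $\Aate_\Gamma(N)$ be the supremum of $\{U(\theta)-U(0)\}/\theta$ over
designs of size at most $N$, compatible data, $\theta\in(0,1]$ and ATEs. Let
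$\Aall_\Gamma(N)$ be the same supremum over all linear estimands with
$h:D^Z\to[0,1]$.
\end{definition}

Lower bounds need no separate treatment, because one can exchange $s$ and $t$ or
replace $h$ by $1-h$. The violators themselves contribute at most $\theta$ to
the mean of a $[0,1]$-valued function. Any further movement occurs because they
change what the data imply about the other units.

\begin{definition}[Types]
\label{def:types}
A design is \emph{orderable} if one can choose a linear order of $D$ for each
arm so that $S$ is closed under coordinatewise minimum and maximum.
\begin{enumerate}[label=(\roman*)]
\item A catalog is of \emph{monotone type} if all its designs are orderable.
\item It is of \emph{exclusion type} if it is of monotone type and, in all its
designs, each $S_{zz'}$ is rectangular: whenever it contains $(a,b)$, $(a,b')$
and $(a',b')$, it contains $(a',b)$.
\item It is \emph{fragile} if it is not of monotone type.
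\end{enumerate}
\end{definition}

The names reflect the models generated. Apart from the restrictions
$Y(z)\in D_z$, an orderable design is equivalent to a list of conditions
``if $Y(z)\ge a$ then $Y(z')\ge b$'' (Lemma~\ref{lem:lattice}). Each of these
rules out defiers for a pair of dichotomized outcomes. A rectangular projection
says that some feature of the outcome in one arm equals some feature of the
outcome in another.

\subsection{The classification}

\begin{theorem}[Trichotomy]
\label{thm:main}
Let $\Gamma$ be a finite catalog on $d\ge2$ outcome values.
\begin{enumerate}[label=(\roman*)]
\item If $\Gamma$ is of exclusion type, then $\Aall_\Gamma(N)\le1$ for all $N$.
\item If $\Gamma$ is of monotone type, then $\Aate_\Gamma(N)\le d+1$ for all
$N$. If in addition it is not of exclusion type, then
$\Aall_\Gamma(N)=\Theta(N)$, and this order is attained by estimands of the form
$P(Y(t)\ne Y(s))$.
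\item If $\Gamma$ is fragile, there is $\rho>0$ with the following property. For
every sufficiently large $N$ there are a design of size at most $N$, compatible
data whose nonzero probabilities are all at least $1/5$, and an ATE with $f$ the
indicator of one outcome value, such that
\[
U(0)=-\tfrac15\qquad\text{and}\qquad U(2^{-\rho N})\ge\tfrac15 .
\]
Both amplifications lie between $2^{\Omega(N)}$ and $2^{O(N\log N)}$.
\end{enumerate}
There is an algorithm that determines the type of any given catalog.
\end{theorem}

Parts (i) and (ii) are proved in Appendix~\ref{app:monotone} by repairing a
population that contains violators. Part (iii) has two steps.
Appendix~\ref{app:structure} shows that a design that is not orderable yields a
fixed configuration of clauses, which I call an obstruction.
Appendix~\ref{app:fragile} assembles copies of the obstruction into a binary
counter.

The theorem identifies the assumptions under which a large effect is always a
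robust one.

\begin{corollary}[Robustness values]
\label{cor:robust}
Consider compatible data for which the interval $[L(0),U(0)]$ of an ATE is at
distance $\Delta>0$ from zero. If the catalog is of monotone type, then
$\theta^\star\ge\Delta/(d+1)$ in every design. If it is fragile, then for all
large $N$ there is such a problem of size at most $N$ with $\Delta=1/5$ and
$\theta^\star\le2^{-\rho N}$.
\end{corollary}

The bound for average effects holds design by design. It also covers data that
refute the exact assumptions.

\begin{proposition}[Lipschitz sensitivity curves]
\label{prop:lipschitz}
Consider an orderable design, any data, and $\theta_1\le\theta_2$ with
$\M(\theta_1)\ne\varnothing$. For every ATE,
\[
U(\theta_2)-U(\theta_1)\le(d+1)(\theta_2-\theta_1).
\]
If $f$ is monotone in the orders of arms $s$ and $t$, then $d+1$ can be replaced
by $2$.
\end{proposition}

One may prefer to give each clause its own budget $\theta$. The resulting model
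contains $\M(\theta)$ and is contained in $\M(\min\{N\theta,1\})$. Under that
convention, amplification is therefore still polynomial for catalogs of monotone
type and at least exponential for all others.

\subsection{Computing the bounds}

For catalogs of monotone type, there is no need to enumerate principal strata.

\begin{theorem}[Computation]
\label{thm:computation}
Fix a finite catalog, and let all numerical inputs be rational. If the catalog
is of monotone type, the sharp bounds on an ATE at any feasible $\theta$ can be
computed exactly in polynomial time. If it is fragile, then unless
$\mathrm P=\mathrm{NP}$ no polynomial-time algorithm computes $U(0)$ for ATEs to
within $1/7$, even when the data are known to be compatible.
\end{theorem}

\subsection{Statistical inference}

Sampling error disturbs the observed marginals much as violators do, and the
same catalogs withstand it.

\begin{theorem}[Inference]
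\label{thm:inference}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Consider an orderable design of size $N$, compatible data and an ATE.
Suppose that $m$ independent units are sampled in each observed arm. Let
$\tilde p$ be compatible data that minimize the largest total variation
distance, over arms, to the empirical distributions, and let $\widehat U$ be the
value of $U(0)$ at $\tilde p$. For $\eta\in(0,1)$ put
\[
\varepsilon=\sqrt{\frac{\log(N/\eta)+d\log2}{2m}} .
\]
With probability at least $1-\eta$, we have
$|\widehat U-U(0)|\le4(d-1)\varepsilon$, and hence
\[
U(\theta)\le\widehat U+4(d-1)\varepsilon+(d+1)\theta\quad\text{for all }\theta.
\]
\item For a fragile catalog, the problems in Theorem~\ref{thm:main}(iii) can be
chosen to have the following property. Consider any level-$\eta$ test of the
hypothesis that all units satisfy the assumptions and the ATE is at least $1/5$.
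If it uses $m$ independent units in total, in a fixed allocation to observed
arms, its power at the given data is at most $\eta+2^{-\rho N}\sqrt{m/2}$.
\end{enumerate}
\end{theorem}

Part (i) holds in finite samples, including those whose empirical distributions
are incompatible with the assumptions. In part (ii), the population data imply
that the effect is at most $-1/5$, but exponentially many units are needed to
rule out $+1/5$. Theorems~\ref{thm:computation} and~\ref{thm:inference} are
proved in Appendix~\ref{app:consequences}.

\section{Amplification in Standard Scenarios}
\label{sec:standard}

I next apply the classification to familiar assumptions. The proofs for this
section are in Appendix~\ref{app:standard}.

\subsection{Exclusion, monotone response and bounded effects}

Let $D\subset\mathbb R$. The catalog consisting of $Y(z)=Y(z')$ is of exclusion
type. Any catalog of restrictions $l\le Y(z')-Y(z)\le u$, with $l$ and $u$
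possibly infinite, is of monotone type with the usual order in every arm. This
includes monotone response \citep{manski1997}, which is not of exclusion type.
For these catalogs the sensitivity curve has a closed form.

\begin{corollary}[Curves under monotone response and bounded effects]
\label{cor:closed}
Let $D=\{a_1<\dots<a_d\}\subset\mathbb R$, and suppose that every relation in
the catalog is closed under the usual coordinatewise minimum and maximum. Take
compatible data and an unobserved arm $t$. Let $\lambda_j$ be the sharp lower
bound on $P(Y(t)\ge a_j)$ at $\theta=0$. The sharp lower bound on $\E[Y(t)]$ is
\[
L(\theta)=a_1+\sum_{j=2}^d(a_j-a_{j-1})\max\{0,\lambda_j-\theta\}.
\]
\end{corollary}

\subsection{Interactions, curvature and multiple outcomes}

\begin{corollary}[Fragile assumptions]
\label{cor:fragile}
A catalog is fragile if it contains any one of the following.
\begin{enumerate}[label=(\roman*)]
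\item For $D\subset\mathbb R$: no interaction, $Y(11)-Y(10)=Y(01)-Y(00)$, or
complementarity, which replaces the equality by $\ge$.
\item For $D\subset\mathbb R$ containing three equally spaced values: linearity,
$Y(3)-Y(2)=Y(2)-Y(1)$, or diminishing returns, which replaces the equality by
$\le$, with or without $Y(1)\le Y(2)\le Y(3)$.
\item For a pair of binary outcomes, $D=\{0,1\}^2$: monotone response of both
outcomes, or the two exclusion restrictions that each hold one outcome fixed.
\end{enumerate}
\end{corollary}

Adding diminishing returns to monotone response can only narrow the bounds at
$\theta=0$. By part (ii), it also forfeits the guarantee in
Corollary~\ref{cor:robust}. Part (iii) shows that assumptions that are safe for
one outcome need not be safe when two outcomes are analyzed jointly.

\subsection{When a fragile catalog is harmless}

Fragility describes what a catalog permits in large designs. It does not
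conflict with the well-behaved curves that \citet{duarte2026} obtains for a
binary instrument. Large amplification also requires the data to be close to
refuting the assumptions.

\begin{proposition}[Distance from refutation]
\label{prop:margin}
Consider any design and $\delta\in(0,1]$. Suppose that $(1-\delta)p+\delta v$ is
compatible whenever each $v_z$ is a distribution on the support of $p_z$. Then
$U(\theta)-U(0)\le\theta/\delta$ for every $h:D^Z\to[0,1]$.
\end{proposition}

The guarantees for catalogs of monotone type need no such margin. This matters
when there are many arms. With monotone response, a binary outcome and $n$
ordered doses, for instance, two adjacent response rates must be within
$1/(n-1)$ of each other.

\section{Conclusion}

Whether an assumption that holds for almost everyone is almost as good as one
that holds for everyone depends on its form. For finite catalogs of unit-level
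restrictions in randomized experiments with finitely many outcome values,
exclusion-type assumptions give this guarantee for all bounded linear estimands,
uniformly over designs. The other monotone-type assumptions give it for average
effects but not for cross-world estimands. All remaining catalogs admit designs
in which an exponentially small group of violators changes the sign of an
effect. The classification does not cover relaxations of unconfoundedness,
population-level restrictions or infinite outcome sets. It also leaves open
which restricted families of designs keep a fragile catalog stable.

\appendix

\section{Catalogs of Monotone Type}
\label{app:monotone}

I repeatedly use the following fact. If two probability laws both dominate a
measure of mass $1-\lambda$, their expectations of a $[0,1]$-valued function
differ by at most $\lambda$.

\subsection{Marginals of orderable designs}

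Fix an orderable design with $S\ne\varnothing$, together with its orders. For
$a\in D_z$, the set $\{y\in S:y_z\ge a\}$ has a least element. Write
$\phi_{zz'}(a)$ for its coordinate in arm $z'$, and note that $\phi_{zz}(a)=a$.
The \emph{tails} of a measure $x_z$ on $D_z$ are $T_z(a)=x_z\{b:b\ge a\}$.

\begin{lemma}
\label{lem:lattice}
Let $I\subseteq Z$ be nonempty.
\begin{enumerate}[label=(\alph*)]
\item A vector $y\in\prod_{z\in I}D_z$ extends to an admissible stratum if and
only if $y_{z'}\ge\phi_{zz'}(y_z)$ for all $z,z'\in I$.
\item Measures $x_z$ on $D_z$, $z\in I$, with a common total mass are marginals
of a measure on $S$ if and only if
\begin{equation}
\label{eq:implication}
T_z(a)\le T_{z'}(\phi_{zz'}(a))\qquad\text{for all }z,z'\in I,\ a\in D_z .
\end{equation}
In particular, it suffices that each pair $x_z,x_{z'}$ has a coupling on
$S_{zz'}$.
\item When $I=Z$, it suffices to impose \eqref{eq:implication} for pairs of arms
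that share a clause.
\end{enumerate}
\end{lemma}

\begin{proof}
Necessity in (a) and (b) follows from the definition of $\phi$. For sufficiency
in (a), take for each $z\in I$ the least admissible stratum whose coordinate $z$
is at least $y_z$. The maximum of these strata is admissible and agrees with $y$
on $I$.

For (b), let $w$ be the common mass and put Lebesgue measure on $(0,w]$. Let
$y_z(u)$ be the largest $a\in D_z$ with $u\le T_z(a)$. Then $y_z(\cdot)$ has
distribution $x_z$. By \eqref{eq:implication}, each vector $y(u)$ satisfies the
condition in (a), so it extends to $S$. Under the hypothesis of (c), the same
argument shows that the restriction of $y(u)$ to the arms of any one clause
extends to $S$. Hence $y(u)$ satisfies every clause.
\end{proof}

A \emph{clean part at level $\theta$} is a measure $Q$ on $S$ of mass $1-\theta$
whose marginal in each observed arm is at most $p_z$. Every $P\in\M(\theta)$
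dominates such a measure. Conversely, a clean part can be completed to a member
of $\M(\theta)$ by coupling the remaining observed mass arbitrarily. The added
units can be given any outcomes in the unobserved arms.

Append a symbol $\infty$ at the top of each $D_z$, and let $a^+$ denote the
successor of $a$. By Lemma~\ref{lem:lattice}, an array $T$ is the array of tails
of a clean part at level $\theta$ exactly when it satisfies
\eqref{eq:implication} for $I=Z$ and
\begin{align}
&T_z(a^+)\le T_z(a)\quad(z\in Z),\qquad
T_z(a)\le T_z(a^+)+p_z(a)\quad(z\in O),\label{eq:cells}\\
&T_z(\min D_z)=1-\theta,\qquad T_z(\infty)=0.\label{eq:ends}
\end{align}
Each inequality in \eqref{eq:implication} and \eqref{eq:cells} says that one
entry is at most another entry plus a constant. Such inequalities are preserved
when a number is added to all entries. They are also preserved by entrywise
minima and maxima, and hence by entrywise medians of three arrays.

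\begin{lemma}[Median repair]
\label{lem:median}
Let $T^1$ and $T^2$ be the tails of clean parts at levels
$\theta_1\le\theta_2$, and put $\tau=\theta_2-\theta_1$. There is a clean part
at level $\theta_1$ whose tails $T^*$ satisfy $T^2\le T^*\le T^2+\tau$.
\end{lemma}

\begin{proof}
Take $T^*=\med(T^2,T^1,T^2+\tau)$. It satisfies \eqref{eq:implication} and
\eqref{eq:cells}. Its end values are
$\med(1-\theta_2,1-\theta_1,1-\theta_1)=1-\theta_1$ and $\med(0,0,\tau)=0$.
\end{proof}

\subsection{Average effects}

\begin{proof}[Proof of Proposition~\ref{prop:lipschitz}]
If $S$ is empty, then $\theta_1=\theta_2=1$ and there is nothing to prove.
Otherwise, write the ATE as $\E[f_t(Y(t))+f_s(Y(s))]-1$, with $f_t=f$ and
$f_s=1-f$. An observed arm contributes a constant, so
\begin{equation}
\label{eq:lp}
U(\theta)=\text{constant}+\max_Q\sum_{z\in\{s,t\}\setminus O}
\Big(\int f_z(y_z)\,dQ+\theta\max f_z\Big),
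\end{equation}
where $Q$ ranges over clean parts at level $\theta$.

Take an optimal clean part at level $\theta_2$ and replace it by the one given
by Lemma~\ref{lem:median}. Fix $z\in\{s,t\}\setminus O$, list $D_z$ as
$a_1<\dots<a_r$, and put $\delta_j=T^*_z(a_j)-T^2_z(a_j)\in[0,\tau]$. The term
for $z$ in \eqref{eq:lp} decreases by
\[
\tau\{\max f_z-f_z(a_1)\}+\sum_{j=2}^r\{f_z(a_{j-1})-f_z(a_j)\}\delta_j .
\]
This is at most $\tau$ times the sum of the downward steps of the sequence
$\max f_z,f_z(a_1),\dots,f_z(a_r)$. Any two consecutive steps contribute at most
one, so the sum is at most $\lceil d/2\rceil$. It is at most one if $f_z$ is
monotone. Adding the two arms proves both claims.
\end{proof}

This gives $\Aate_\Gamma(N)\le d+1$ in Theorem~\ref{thm:main}(ii).

\subsection{Exclusion type}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let the data be compatible, let $\theta>0$, and let $P\in\M(\theta)$ dominate a
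clean part $Q$ with marginals $x_z$. For $z\in O$, the residual
$v_z=(p_z-x_z)/\theta$ is a probability distribution on $D_z$.

A rectangular $S_{zz'}$ is a union of blocks $A_j\times B_j$, where the $A_j$
partition $D_z$ and the $B_j$ partition $D_{z'}$. The marginals of any measure
on $S$ give $A_j$ and $B_j$ equal mass. This applies to both $p$ and $x$, so
$v_z(A_j)=v_{z'}(B_j)$ for $z,z'\in O$. Thus $v_z$ and $v_{z'}$ have a coupling
on $S_{zz'}$. By Lemma~\ref{lem:lattice}(b), some law $P_v$ on $S$ has observed
marginals $v$. The law $Q+\theta P_v$ belongs to $\M(0)$, and both it and $P$
dominate $Q$. Hence $U(\theta)\le U(0)+\theta$.
\end{proof}

\subsection{Cross-world estimands}

\begin{proof}[Proof of the linear upper bound in Theorem~\ref{thm:main}(ii)]
Let $k\ge1$ bound the number of arms in a clause. Consider the linear functions
$\ell_1,\dots,\ell_J$ of the marginals given by
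\[
T_z(a)-T_z(a^+)\qquad\text{and}\qquad T_{z'}(\phi_{zz'}(a))-T_z(a),
\]
where in the second expression $z$ and $z'$ share a clause. There are
$J\le k^2dN$ of them. By Lemma~\ref{lem:lattice}(c), an array with the same
total in each arm gives the marginals of a measure on $S$ if all $\ell_i$ are
nonnegative at it. For a measure on $S$, each $\ell_i$ is the mass of an event
$E_i$, namely $\{y_z=a\}$ or $\{y_{z'}\ge\phi_{zz'}(a),\ y_z<a\}$.

Let $P\in\M(\theta)$ dominate a clean part $Q$. Lemma~\ref{lem:median} with
$\theta_1=0$ gives a member of $\M(0)$ whose marginals $x^*$ satisfy
\[
\ell_i(x^*)\ge\max\{0,Q(E_i)-\theta\}\qquad\text{for all }i.
\]
For each $i$ in turn, remove from $Q$ mass $\theta$ inside $E_i$, or all that
remains there if this is less. Call the result $Q'$ and its marginals $x'$. Then
$\ell_i(x')=Q'(E_i)\le\ell_i(x^*)$ for all $i$, so $x^*-x'$ gives the marginals
of a measure $Q''$ on $S$. The law $Q'+Q''$ belongs to $\M(0)$. Both it and $P$
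dominate $Q'$, which has mass at least $1-(J+1)\theta$. Therefore
$\Aall_\Gamma(N)\le k^2dN+1$.
\end{proof}

\begin{proof}[Proof of the linear lower bound in Theorem~\ref{thm:main}(ii)]
Since $\Gamma$ is not of exclusion type, some design has arms $u\ne v$ for which
$S_{uv}$ contains $(a_0,b_0)$, $(a_0,b_1)$ and $(a_1,b_1)$ but not $(a_1,b_0)$.
Read $a_i$ and $b_i$ as the bit $i$. On these values, the design says exactly
that the bit at $u$ is at most the bit at $v$.

Create arms $u_0,\dots,u_n$ and $v_1,\dots,v_n$, each observed to be uniform on
its two values. Attach a fresh copy of the design to each pair $(u_{j-1},v_j)$
and each pair $(u_j,v_j)$, leaving its other arms unobserved. The size is
$O(n)$. The data are compatible, because all bits can be equal. At $\theta=0$
they must be equal, since ordered bits with equal means coincide almost surely.
Thus $U(0)=0$ for the estimand $P(Y(u_0)\ne Y(u_n))$.

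Now give equal probability to the following $2n+2$ patterns. In $2n$ of them,
the sequence of $u$-bits changes exactly once, and the bit at $v_j$ is the
larger of those at $u_{j-1}$ and $u_j$. In one, all bits are zero. In the last,
all $u$-bits are one and all $v$-bits are zero. Each observed bit equals one in
exactly $n+1$ patterns, so the data are reproduced. All patterns but the last
extend to admissible strata. At $\theta=1/(2n+2)$ we therefore have
$U(\theta)\ge2n\theta$.
\end{proof}

\section{The Structure of Fragile Catalogs}
\label{app:structure}

\subsection{Codes, links and obstructions}

A \emph{gadget} is a finite set of arms and clauses in which some arms are
pinned to specified values, together with a list of distinct unpinned arms
called its interface. It defines the relation obtained by projecting on the
interface the admissible strata that respect the pins. Call such relations
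\emph{definable}. They are closed under permuting coordinates, dropping a
coordinate, and fixing a coordinate at a value and then dropping it. Gluing two
disjoint gadgets at one interface arm defines the conjunction of their
relations. In particular, definable binary relations are closed under
composition.

A \emph{code} is an ordered pair $\alpha=(a_0,a_1)$ of distinct outcome values.
Its reverse is $\bar\alpha=(a_1,a_0)$. A definable binary relation $R$
\emph{links} $\alpha$ to $\beta=(b_0,b_1)$ if it contains $(a_0,b_0)$ and
$(a_1,b_1)$ and omits at least one of the cross pairs $(a_0,b_1)$ and
$(a_1,b_0)$. Let $\approx$ be the equivalence relation on codes generated by
links. Then $\alpha\approx\beta$ implies $\bar\alpha\approx\bar\beta$. Call
$\alpha$ \emph{reversible} if $\alpha\approx\bar\alpha$. Every code equivalent
to a reversible code is reversible.

\begin{definition}[Obstruction]
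\label{def:obstruction}
An obstruction consists of a definable ternary relation $G$, codes
$\alpha\approx\beta$, and a value $e\in D$ such that:
\begin{enumerate}[label=(\alph*)]
\item for all $i,j\in\{0,1\}$, some $w\in D$ satisfies $(a_i,b_j,w)\in G$;
\item the function $g(i,j)=\one\{(a_i,b_j,e)\in G\}$ satisfies
\[
\kappa:=g(1,0)+g(0,1)-g(0,0)-g(1,1)\ge1 .
\]
\end{enumerate}
\end{definition}

\begin{lemma}
\label{lem:links}
Suppose that $\Gamma$ has no obstruction, and let $\alpha$ be reversible.
\begin{enumerate}[label=(\alph*)]
\item For any code $\beta$, no definable binary relation contains exactly three
of the four pairs $(a_i,b_j)$. In particular, a link to or from a reversible
code omits both cross pairs.
\item If $R$ links $\alpha$ to $\beta$ and $R'$ links $\beta$ to $\gamma$, then
their composition links $\alpha$ to $\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that $R$ contains exactly three. Reversing codes if necessary,
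assume that the missing pair is $(a_1,b_0)$. Let
\[
G=\{(x,x',w):(x,w)\in R,\ (x',w)\in R\},
\]
with codes $\alpha\approx\bar\alpha$ and $e=b_0$. The value $w=b_1$ works for
all four inputs, and $g$ equals one only at $(0,1)$. This is an obstruction.

(b) Write $\gamma=(c_0,c_1)$. The composition contains $(a_0,c_0)$ and
$(a_1,c_1)$. Suppose that it also contains both cross pairs. Choose $e$ with
$(a_0,e)\in R$ and $(e,c_1)\in R'$. All three codes are reversible, so part (a)
gives $(a_0,b_1)\notin R$ and $(b_0,c_1)\notin R'$. Hence $e\ne b_1$ and
$e\ne b_0$. It follows that $R$ links $\alpha$ to $(e,b_1)$, and $R'$ links
$(b_0,e)$ to $\gamma$. By part (a) again, $(a_1,e)\notin R$ and
$(e,c_0)\notin R'$. Let
\[
G=\{(x,x',w):(x,w)\in R,\ (w,x')\in R'\},
\]
with codes $\alpha\approx\gamma$ and the value $e$. All four inputs are
feasible, and $g$ equals one only at $(0,1)$. This is an obstruction.
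\end{proof}

\subsection{Without an obstruction, every design is orderable}

I use the following theorem of \citet{gallai1967}; see also
\citet[Chapter~5]{golumbic1980}. In a finite graph, an arc is an ordered pair of
adjacent vertices. Whenever $v$ and $v'$ are nonadjacent neighbors of $u$, say
that $(u,v)$ forces $(u,v')$ and that $(v,u)$ forces $(v',u)$. The edges can be
oriented transitively if and only if no sequence of forcings leads from an arc
to its reverse.

Given a design with $S\ne\varnothing$, a \emph{cell} is a pair $(z,a)$ with
$a\in D_z$. A stratum $y$ contains it if $y_z=a$. The \emph{conflict graph} has
the cells as vertices. Two cells are adjacent if no admissible stratum contains
both.

\begin{lemma}[Structure]
\label{lem:structure}
Suppose that $\Gamma$ has no obstruction. In every design with
$S\ne\varnothing$, the conflict graph has a transitive orientation. Any such
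orientation linearly orders each $D_z$, and $S$ is closed under minimum and
maximum for these orders. Consequently, every fragile catalog has an
obstruction.
\end{lemma}

\begin{proof}
\emph{Step 1: $S$ is determined by its projections on pairs.}
Suppose that $y\notin S$ although $(y_z,y_{z'})\in S_{zz'}$ for all $z,z'$. Take
a minimal set $I$ of arms on which no admissible stratum agrees with $y$. Then
$|I|\ge3$. For each $z\in I$, some admissible stratum agrees with $y$ on
$I\setminus\{z\}$ and takes a value $y'_z\ne y_z$ at $z$. Choose three arms of
$I$, called $1,2,3$, as an interface, and pin the other arms of $I$ to their
values in $y$. In the codes $\alpha_z=(y_z,y'_z)$, the resulting relation $G$
contains the bit patterns $100$, $010$ and $001$, but not $000$.

Fixing the third coordinate at bit $0$ gives a link from $\alpha_1$ to
$\bar\alpha_2$. In the same way, $\alpha_2\approx\bar\alpha_3$ and
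$\alpha_3\approx\bar\alpha_1$. Hence
\[
\alpha_1\approx\bar\alpha_2\approx\alpha_3\approx\bar\alpha_1\approx\alpha_2 .
\]
The projection of $G$ on its first two coordinates contains $00$, $10$ and $01$.
By Lemma~\ref{lem:links}(a), it also contains $11$. With $e=y_3$, we have
$g(0,0)=0$ and $g(1,0)=g(0,1)=1$. This is an obstruction, a contradiction.

\emph{Step 2: no code can be reversed within the design.}
A \emph{located code} is a pair $(z,\alpha)$ with both values of $\alpha$ in
$D_z$. Say that $(z,\alpha)$ and $(z',\beta)$ are \emph{joined} if $z\ne z'$ and
$S_{zz'}$ links $\alpha$ to $\beta$. Suppose that a sequence of joins leads from
$(z,\alpha)$ to $(z,\bar\alpha)$. Then $\alpha$ is reversible. By
Lemma~\ref{lem:links}(b) and induction, the composition of the projections along
the sequence links $\alpha$ to $\bar\alpha$. By Lemma~\ref{lem:links}(a), it
omits the cross pair $(a_0,a_0)$. But reading any admissible stratum with
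$y_z=a_0$ along the sequence shows that the composition contains $(a_0,a_0)$.
So no such sequence exists.

\emph{Step 3: the conflict graph has a transitive orientation.}
Let $(u,v)$ be an arc, with $u=(z,a)$ and $v=(z',b)$. Choose admissible strata
$y$ containing $u$ and $y'$ containing $v$. Since $u$ and $v$ conflict, $y$ and
$y'$ differ at both $z$ and $z'$. Consider the located codes
\[
\big(z,(a,y'_z)\big)\qquad\text{and}\qquad\big(z',(y_{z'},b)\big).
\]
They coincide if $z=z'$. Otherwise they are joined, because $S_{zz'}$ contains
$(a,y_{z'})$ and $(y'_z,b)$ but not $(a,b)$. The first does not depend on $y$,
and the second does not depend on $y'$. Their connected component under joins
therefore depends on neither choice. Call it $C(u,v)$.

The component $C(v,u)$ consists of the reverses of the members of $C(u,v)$, so
$C(v,u)\ne C(u,v)$ by Step~2. If $v$ and $v'$ are nonadjacent neighbors of $u$,
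we can choose one $y'$ containing both. This gives $C(u,v)=C(u,v')$, and hence
also $C(v,u)=C(v',u)$. Thus $C$ is constant along forcings, and Gallai's theorem
gives a transitive orientation.

\emph{Step 4: closure.}
Let $\prec$ be any transitive orientation. The cells of one arm are pairwise
adjacent, so $\prec$ orders them linearly. By Step~1, it suffices to show that
each $S_{zz'}$ with $z\ne z'$ is closed under minimum and maximum. The only case
to check is $(a,b),(a',b')\in S_{zz'}$ with $a\prec a'$ and $b'\prec b$, where I
identify values with their cells.

If $a$ and $b'$ were adjacent, then either $a\prec b'\prec b$ or
$b'\prec a\prec a'$. If $a'$ and $b$ were adjacent, then either
$a\prec a'\prec b$ or $b'\prec b\prec a'$. In each case, transitivity would make
$a$ adjacent to $b$ or $a'$ adjacent to $b'$, which is false. Hence $(a,b')$ and
$(a',b)$ both belong to $S_{zz'}$.
\end{proof}

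\section{Exponential Amplification}
\label{app:fragile}

Fix a catalog with an obstruction $(G,\alpha,\beta,e)$.

\subsection{Simulating mutually exclusive events}

For a graph $H$, a \emph{configuration} assigns a bit $B_u$ to each vertex $u$
so that $B_uB_v=0$ on every edge. Call a vector $\mu$ of numbers in $[0,1]$,
indexed by the vertices, a \emph{mean vector} if $\mu_u+\mu_v\le1$ on every
edge.

\begin{lemma}[Simulation]
\label{lem:simulation}
Let $H$ be a graph with two distinguished vertices $u_0\ne v_0$. There are a
design, of size linear in the number of vertices and edges of $H$, an unobserved
arm $t$, and data $p(\mu)$ for every mean vector $\mu$, with the following
properties.
\begin{enumerate}[label=(\alph*)]
\item For every random configuration $B$ with means $\mu$, some law on $S$ has
observed marginals $p(\mu)$ and $P(Y(t)=e)=\E[g(B_{u_0},B_{v_0})]$.
\item For every law on $S$ with observed marginals $p(\mu)$, some random
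configuration $B$ with means $\mu$ satisfies
$P(Y(t)=e)\le\E[g(B_{u_0},B_{v_0})]$.
\item Each $p_z(\mu)$ is the image, under a map not depending on $\mu$, of a
point mass, of the distribution $(1-\mu_u,\mu_u)$ for a vertex $u$, or of the
distribution $(1-\mu_u-\mu_v,\mu_u,\mu_v)$ for an edge $uv$.
\end{enumerate}
\end{lemma}

\begin{proof}
In every copy of a gadget used below, the pinned arms are observed, with point
masses at their pinned values. The remaining arms outside the interface are
fresh and unobserved.

Fix a sequence of links from $\alpha$ to $\beta$. For each vertex $u$, create
one arm for each code in the sequence, and connect consecutive arms by the
gadget of their link. Each of these arms is observed to take the two values of
its code, with probability $\mu_u$ on bit one.

For $i,j\in\{0,1\}$, choose $w(i,j)$ with $(a_i,b_j,w(i,j))\in G$, taking
$w(i,j)=e$ whenever this is possible. For each edge $uv$, with its endpoints in
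an arbitrary order, attach the gadget of $G$ to the $\alpha$-arm of $u$, the
$\beta$-arm of $v$, and a new arm $z_{uv}$. This arm is observed. Its
distribution is that of $w(i,j)$ when $(i,j)$ equals $(0,0)$, $(1,0)$ and
$(0,1)$ with probabilities $1-\mu_u-\mu_v$, $\mu_u$ and $\mu_v$. Finally, attach
$G$ in the same way to $u_0$, $v_0$ and an unobserved arm $t$. Property (c) is
immediate.

For (a), encode $B_u$ in all arms of $u$, and set $Y(z_{uv})=w(B_u,B_v)$ and
$Y(t)=w(B_{u_0},B_{v_0})$. The interface values of every gadget then lie in its
relation, so they extend to an admissible stratum. The observed marginals are
$p(\mu)$.

For (b), the pins hold almost surely, and so do the relations of all gadgets.
Two consecutive arms of a vertex carry bits with equal means, and one of their
two ways of disagreeing is ruled out. The bits are therefore equal almost
surely. Call their common value $B_u$. Write
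\[
g(i,j)=\ell(i,j)-\kappa ij,
\]
where $\ell$ is affine. For an edge $uv$, the data and the relation $G$ give
\[
\ell(\mu_u,\mu_v)=P(Y(z_{uv})=e)\le\E[g(B_u,B_v)]
=\ell(\mu_u,\mu_v)-\kappa\,\E[B_uB_v].
\]
Hence $B_uB_v=0$ almost surely. Finally, $Y(t)=e$ implies
$g(B_{u_0},B_{v_0})=1$.
\end{proof}

\subsection{A binary counter}

\begin{lemma}[Counter]
\label{lem:counter}
For each $n\ge3$ there are a graph with $O(n)$ vertices and edges, a mean vector
$\mu$, and two distinguished bits $V_0,V'_0$ with the following properties,
where $\tau=2^{-n-1}$.
\begin{enumerate}[label=(\alph*)]
\item Random configurations with means $\mu$ exist. In all of them, $V_0$ is
uniform and $V_0=V'_0$ almost surely.
\item Some random configuration has means $\mu'$ with $|\mu'_u-\mu_u|\le\tau$
for all $u$, and its pair $(V_0,V'_0)$ is within total variation distance $\tau$
of the uniform law on $\{(0,1),(1,0)\}$.
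\item The numbers $\mu_u$ and $1-\mu_u$ for vertices, and $1-\mu_u-\mu_v$ for
edges, are all at least $1/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
I name each vertex by its bit. Take bits $V_0,\dots,V_n$ with mean $1/2$, and
bits $B_{i,x}$ with mean $1/4$ for $0\le i<n$ and $x\in\{0,1,2,3\}$. Join
\begin{itemize}
\item $B_{i,x}$ to $B_{i,x'}$ for $x\ne x'$;
\item $V_i$ to $B_{i,0}$ and $B_{i,2}$;
\item $V_{i+1}$ to $B_{i,0}$ and $B_{i,1}$.
\end{itemize}
Take a second, primed copy of this graph. Join $B_{i,x}$ to $B'_{i,x'}$ whenever
$x'-x$ is not $0$ or $1$ modulo $4$. Finally, add an overflow edge between
$B_{n-1,3}$ and $B'_{n-1,0}$. Property (c) holds.

To obtain a random configuration with means $\mu$, let $W$ be uniform on
$\{0,\dots,2^{n+1}-1\}$, with binary digits $V_i$. Let $B_{i,x}$ indicate
$V_i+2V_{i+1}=x$. Define the primed bits in the same way from $W'=W$.

Now consider any random configuration with means $\mu$. For each $i$, the four
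bits $B_{i,x}$ are mutually exclusive and their means sum to one. They are
therefore the indicators of a uniform variable $X_i$. The edges give
$V_i\le\one\{X_i\text{ is odd}\}$ and $V_{i+1}\le\one\{X_i\ge2\}$. Both hold
with equality almost surely, because the means agree. The same is true in the
primed copy, and $X'_i-X_i$ is $0$ or $1$ modulo $4$.

Since $X_i$ and $X'_i$ have the same law, the mass leaving each value equals the
mass entering it. Thus $P(X_i=x,\ X'_i=x+1\bmod4)$ has the same value $\xi_i$
for all four $x$. All four moves change the low digit, and two of them change
the high digit, so
\[
P(V_i\ne V'_i)=4\xi_i,\qquad P(V_{i+1}\ne V'_{i+1})=2\xi_i .
\]
It follows that $\xi_i=2\xi_{i+1}$ for $i\le n-2$. The overflow edge gives
$\xi_{n-1}=0$. Hence $\xi_0=0$, which proves (a).

For (b), use $W'=\min\{W+1,2^{n+1}-1\}$ in the construction above. Each
$\lfloor W'/2^i\rfloor-\lfloor W/2^i\rfloor$ is $0$ or $1$, and there is no
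overflow, so this is a configuration. The variable $W'$ differs from
$(W+1)\bmod2^{n+1}$ with probability $\tau$. The latter is uniform and always
has the opposite parity to $W$. Both claims in (b) follow.
\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of part (iii)]
A fragile catalog has an obstruction by Lemma~\ref{lem:structure}. Apply
Lemma~\ref{lem:simulation} to the graph of Lemma~\ref{lem:counter}. Put
$g_0=\{g(0,0)+g(1,1)\}/2$, which is $0$ or $1/2$ because $\kappa\ge1$. Add an
observed arm $s$ that appears in no clause. It takes the value $e$ with
probability $g_0+1/5$, and one other value otherwise. Let $p$ and $p'$ be
$p(\mu)$ and $p(\mu')$ with this arm appended. The estimand is
$P(Y(t)=e)-P(Y(s)=e)$.

The data $p$ are compatible, and all their nonzero probabilities are at least
$1/5$. By Lemma~\ref{lem:simulation}(a,b) and Lemma~\ref{lem:counter}(a), the
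largest value of $P(Y(t)=e)$ at $\theta=0$ is $g_0$. Hence $U(0)=-1/5$.

By Lemma~\ref{lem:simulation}(a) and Lemma~\ref{lem:counter}(b), there is a law
$P'$ on $S$ with observed marginals $p'$ and
\[
P'(Y(t)=e)\ge\frac{g(1,0)+g(0,1)}2-\tau=g_0+\frac\kappa2-\tau\ge g_0+\frac25 .
\]
The ATE under $P'$ is thus at least $1/5$. Each probability listed in
Lemma~\ref{lem:counter}(c) changes by at most $2\tau$ when $\mu$ is replaced by
$\mu'$. By Lemma~\ref{lem:simulation}(c), with $\theta_n=8\tau=2^{2-n}$,
\begin{equation}
\label{eq:close}
|p'_z(a)-p_z(a)|\le\theta_n\,p_z(a)\qquad\text{for all }z\in O,\ a\in D .
\end{equation}
Hence $(1-\theta_n)p'\le p$, so $(1-\theta_n)P'$ is a clean part for $p$ at
level $\theta_n$. Complete it with units that have $Y(t)=e$. The resulting law
lies in $\M(\theta_n)$ and has an ATE of at least $1/5$. The design has size at
most $Cn$, where $C$ depends only on $\Gamma$. Taking $n=\lfloor N/C\rfloor$ and
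$\rho=1/(2C)$ proves the displayed claim for large $N$. It gives the lower bound
on $\Aate_\Gamma$, and rescaling gives $\Aall_\Gamma\ge\Aate_\Gamma/2$.

For the upper bound, write $U(\theta)$ as a linear program in standard form. The
variables are the stratum probabilities and a slack $\sigma$. The equations fix
the observed marginals and the total mass, and require
$P(D^Z\setminus S)+\sigma=\theta$. After redundant equations are deleted, the
constraint matrix has entries $0$ and $1$ and $r\le dN+2$ rows. Take an optimal
basis at $\theta=0$. Its determinant is a nonzero integer, and the objective
coefficients lie in $[-1,1]$. By Cramer's rule, its dual variables are at most
$r!$ in absolute value. They remain dual feasible for every $\theta$, so
$U(\theta)\le U(0)+r!\,\theta$.
\end{proof}

\begin{proof}[Proof of decidability]
The construction above used only the existence of an obstruction. With
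Proposition~\ref{prop:lipschitz} and Lemma~\ref{lem:structure}, it shows that a
catalog is fragile if and only if it has an obstruction.

Consider a gadget that defines a nonempty relation of arity at most three.
Choose one witnessing stratum for each of its at most $d^3$ tuples. Merge any
two arms outside the interface on which all the chosen strata agree, keeping any
pins. Merging cannot enlarge the relation, and the chosen strata survive, so the
relation is unchanged. Hence gadgets with at most $3+d^{d^3}$ arms suffice, and
all these relations can be listed. This decides whether there is an obstruction.
The same enumeration without pins lists all projections $S_{zz'}$ with
$z\ne z'$, and so decides whether they are all rectangular.
\end{proof}

Corollary~\ref{cor:robust} follows directly from parts (ii) and (iii).

\section{Computation and Inference}
\label{app:consequences}

\begin{proof}[Proof of Theorem~\ref{thm:computation}]
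Let $\Gamma$ be of monotone type. I use a standard construction from constraint
satisfaction. Form the design whose arms are the elements of $D^3$. For each
$R\in\Gamma$ and each three tuples $x,x',x''\in R$, impose $R$ on the arms
$(x_i,x'_i,x''_i)$, $i=1,\dots,r$. Its admissible strata are the maps $D^3\to D$
that preserve every relation in $\Gamma$. They include the three coordinate
projections and, since the design is orderable, their coordinatewise median.
This median is a majority operation: it returns $a$ whenever two of its
arguments equal $a$.

For a fixed finite set of relations preserved by a majority operation,
satisfiability is decidable in polynomial time \citep{jeavons1998}. Pins are
preserved by such an operation as well. We can therefore compute every $S_{zz'}$
of a given design in polynomial time. If $S$ is empty, only $\theta=1$ is
feasible and the bounds are immediate. Otherwise, $\Gamma$ has no obstruction,
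so Lemma~\ref{lem:structure} applies. A transitive orientation of the conflict
graph can be found in polynomial time \citep[Chapter~5]{golumbic1980}. It gives
the orders, and the maps $\phi_{zz'}$ can then be read from the projections
$S_{zz'}$. Maximizing \eqref{eq:lp} subject to
\eqref{eq:implication}--\eqref{eq:ends} is a linear program of polynomial size.

Now let $\Gamma$ be fragile. Let $F$ be a three-colorable graph with distinct
vertices $v,v'$. Let $H$ have a vertex $(u,j)$ of mean $1/3$ for each vertex $u$
of $F$ and each color $j$. Join $(u,j)$ to $(u,j')$ for $j\ne j'$, and to
$(u',j)$ for each edge $uu'$ of $F$. Random configurations with these means are
exactly the random proper colorings of $F$ with uniform marginals. They exist,
since the colors of any proper coloring can be permuted at random.

Apply Lemma~\ref{lem:simulation} with distinguished vertices $(v,1)$ and
$(v',1)$, and add an isolated observed control arm that never takes the value
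$e$. The data are compatible, and
\[
U(0)=\ell(\tfrac13,\tfrac13)-\kappa\min P(v\text{ and }v'\text{ both have color }1),
\]
where the minimum is over these random colorings. It is $0$ if $F$ remains
three-colorable when the edge $vv'$ is added, and $1/3$ otherwise. An
approximation to within $1/7$ distinguishes the two cases. By adding the edges
of an arbitrary graph one at a time, we would decide three-colorability in
polynomial time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inference}]
(i) Apply Hoeffding's inequality to each of the $2^d$ events in each observed
arm. With probability at least $1-N2^d\exp(-2m\varepsilon^2)=1-\eta$, every
empirical distribution is within $\varepsilon$ of $p_z$ in total variation. On
this event, every $\tilde p_z$ is within $2\varepsilon$ of $p_z$.

Let $T$ be the tails of a law attaining $U(0)$ at $p$, and let $\tilde T$ be the
tails of any law on $S$ with observed marginals $\tilde p$. The array
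\[
T^*=\med(T-2\varepsilon,\ \tilde T,\ T+2\varepsilon)
\]
satisfies \eqref{eq:implication}, is nonincreasing in each arm, and has end
values $1$ and $0$. It equals $\tilde T$ in the observed arms. It is therefore
the array of tails of a law on $S$ with observed marginals $\tilde p$. Since
$|T^*-T|\le2\varepsilon$, the mean of $f$ in each arm changes by at most
$2(d-1)\varepsilon$. Hence $\widehat U\ge U(0)-4(d-1)\varepsilon$. Exchanging
$p$ and $\tilde p$ gives the reverse inequality. The bound for all $\theta$
follows from Proposition~\ref{prop:lipschitz}.

(ii) The law $P'$ in the proof of Theorem~\ref{thm:main}(iii) satisfies the null
hypothesis. By \eqref{eq:close}, the chi-squared divergence of $p'_z$ from $p_z$
is at most $\theta_n^2$, and so is the Kullback--Leibler divergence. By
Pinsker's inequality, the laws of the sample under $p$ and $p'$ are within
$\theta_n\sqrt{m/2}$ in total variation. Finally, $\theta_n\le2^{-\rho N}$.
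\end{proof}

\section{Results for the Standard Scenarios}
\label{app:standard}

A relation $l\le b-a\le u$ is closed under the usual minimum and maximum,
because these operations are monotone and commute with adding a constant.
Closure of each relation implies closure of $S$. For the equality catalog, every
$S_{zz'}$ is the diagonal or all of $D^2$, and both are rectangular. The
relation $a\le b$ is not rectangular. This verifies the types stated in
Section~\ref{sec:standard}.

\begin{proof}[Proof of Corollary~\ref{cor:closed}]
Lemma~\ref{lem:median} with $\theta_1=0$ shows that
$P(Y(t)\ge a_j)\ge\lambda_j-\theta$ for all $P\in\M(\theta)$, so the formula is
a valid lower bound. The arrays of tails of members of $\M(0)$ are closed under
entrywise minimum. One member therefore attains all the $\lambda_j$ at once.
Starting from it, set $Y(t)=a_1$ for the proportion $\theta$ of units with the
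largest values of $Y(t)$. The resulting law lies in $\M(\theta)$ and attains the
formula.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fragile}]
By Lemma~\ref{lem:lattice}(a), in an orderable design a stratum is admissible as
soon as each pair of its coordinates extends to an admissible stratum. For (i)
and (ii), I exhibit a design with one clause in which this fails.

For (i), take values $a<b$. Give $Y(10)$ the value $b$ and the other three arms
the value $a$. This violates both restrictions. Each pair of its coordinates
extends to a stratum that is constant or depends on only one factor, and such
strata satisfy both restrictions.

For (ii), rescale the three values to $0,1,2$. The stratum $(2,1,2)$ violates
linearity, while its pairs extend to $(2,1,0)$, $(0,1,2)$ and $(2,2,2)$. The
stratum $(1,1,2)$ violates diminishing returns, while its pairs extend to
$(1,1,1)$, $(0,1,2)$ and $(1,2,2)$. These three satisfy both diminishing returns
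and monotonicity.

It remains in (ii) to treat linearity together with monotonicity. The pairs of
$(0,1,1)$ need not all extend there, so I use the second argument below. In an
orderable design, joined codes are both increasing or both decreasing, since
otherwise closure under minimum and maximum would supply both cross pairs. For
monotone linearity, take an arm $z$ that occupies the first position of one
clause and the last position of another, the other arms being distinct and
fresh. Instead of ordering this design, pin the middle arm of a single clause to
$1$. The resulting relation between its first and last arms contains $(0,2)$ and
$(1,1)$ and omits $(0,1)$, so $(0,1)\approx(2,1)$. Without pins, the relation
between the first and middle arms contains $(0,0)$, $(0,1)$ and $(1,1)$ and
omits $(1,0)$. It also contains $(2,2)$ and omits $(2,1)$ and $(2,0)$, so it
links $(0,2)$ to $(1,2)$. The relation between the middle and last arms contains
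$(0,0)$ and $(1,2)$ and omits $(1,0)$, so $(0,1)\approx(0,2)$. Hence
$(2,1)\approx(0,1)\approx(1,2)$, and $(0,1)$ is reversible. The three pairs
above then contradict Lemma~\ref{lem:links}(a), so there is an obstruction and
the catalog is fragile.

For (iii), consider first one clause $Y(z)\le Y(z')$ in the componentwise order.
Consecutive members of
\[
(z,(01,10)),\quad(z',(01,10)),\quad(z,(01,00)),\quad(z',(11,00))
\]
are joined. Exchanging the two outcomes gives a sequence of joins from
$(z,(10,01))$ to the same endpoint. In an orderable design, $(01,10)$ and
$(10,01)$ would then have the same direction at $z$, which is impossible.

Finally, let arm $z$ share its first outcome with arm $u$ and its second with
arm $v$. The codes $(00,11)$ and $(01,10)$ at $z$ are both joined to $(00,11)$
at $u$. The codes $(00,11)$ and $(10,01)$ at $z$ are both joined to $(00,11)$ at
$v$. This gives the same contradiction.
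\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:margin}]
Let $\theta>0$, and write $P\in\M(\theta)$ as $(1-\theta)P_1+\theta P_2$ with
$P_1$ on $S$. The observed marginals $v$ of $P_2$ lie on the support of $p$.
Choose a law $P_3$ on $S$ with observed marginals $(1-\delta)p+\delta v$, and
put
\[
\lambda=\frac{\theta}{\delta+(1-\delta)\theta}.
\]
Then $\theta\le\lambda\le\min\{1,\theta/\delta\}$, and
$(1-\lambda)P_1+\lambda P_3$ has observed marginals $p$. This law lies in
$\M(0)$, and both it and $P$ dominate $(1-\lambda)P_1$. Hence
$U(\theta)\le U(0)+\theta/\delta$.
\end{proof}

\end{document}
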